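# Optimal Sensing Directions for Spectral Initialization in High-Dimensional Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a signal in $\mathbb R^N$ the spectral method for noiseless phase retrieval can recover when the $T$ sensing vectors may be designed. We first consider independent Gaussian vectors, each with its own covariance. The covariances are bounded and mutually comparable, but need not commute. We compute the limiting overlap and its phase transition, and prove that no other choice of weights does better. We then optimize over the covariances. The best overlap is the isotropic one for $N/T\le q_0\approx0.513$, and is $\kappa_0T/N$ with $\kappa_0\approx0.3196$ beyond that point. These results extend the Wishart formula of Bousseyroux and Potters, contain their threshold conjecture for this class, and show that their projector design is optimal in it. Finally, we break this Gaussian barrier: with equiangular vectors, the same spectral method comes arbitrarily close to the information-theoretic limit $\min(1,T/N)$.

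## I. Introduction

Optical and X-ray detectors record the intensity of a wave and lose its phase. Recovering an object from such data is the phase retrieval problem. In its real, noiseless form, a unit vector $x\in\mathbb R^N$ is observed through
$$m_k=\langle a_k,x\rangle^2,\qquad 1\le k\le T.$$
We take $x$ uniform on the sphere and independent of the sensing vectors $a_k$. Equivalently, $x$ is fixed and the design is rotated at random. We let $N,T\to\infty$ with $q=N/T$ in a compact subset of $(0,\infty)$.

Iterative solvers are usually started from a vector correlated with $x$ [2], [3]. The spectral method supplies one: choose weights $d_k$ from the measurements and take the top unit eigenvector $y$ of
$$M=\frac1T\sum_{k=1}^Td_k\,a_ka_k^\top.\tag{1}$$
Its quality is the overlap $\rho=\langle x,y\rangle^2$. For isotropic Gaussian vectors, the limit of $\rho$ was found in [4], [5] and the best weights $d_k=1-1/m_k$ in [6]. The resulting "classical" overlap $\rho_{cc}(q)$ vanishes at $q=2$.

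Bousseyroux and Potters [1] observed that a common covariance $C$ can improve on $\rho_{cc}$. They computed the overlap when $C$ is a projector or a Wishart matrix, and obtained about $0.32/q$ with a tuned projector. They also conjectured that the threshold is always $2\tau(C^2)$, where $\tau$ is the normalized trace.

The closest rigorous work is by Zhang, Ji, Venkataramanan and Mondelli [7]. For one general covariance and bounded preprocessing, they find the overlap whenever a criticality condition holds, and they optimize that condition. Their sufficient condition for weak recovery already has the form $q<2\tau(C^2)$. Haar and orthogonally invariant designs are treated in [9] and [8], and the threshold attained in [8] was predicted in [10]. The choice of design has been studied for message passing, through the spectrum [11] and through spatial coupling [12].

These works leave open which design is best for the spectral method. The spectral analyses also do not allow the covariance to change from one measurement to the next. We give the exact overlap in that generality, on both sides of the transition, together with a converse valid for arbitrary weights. This lets us solve the design problem, first among these Gaussian designs and then among all non-adaptive designs.

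Section II states the results and Section III proves them. Appendix A recalls known tools, and Appendix B contains the technical lemmas.

**Conventions.** We write $\tau=\frac1N\operatorname{Tr}$ and $\|X\|_\tau^2=\tau(XX^*)$. Scalars stand for multiples of the identity, and inequalities between vectors are coordinatewise. The letters $c$ and $L$ denote small and large positive constants, which may change from line to line. "With high probability" (w.h.p.) means with probability tending to one.

## II. Main Results

### A. The theoretical overlap for arbitrary covariances

Let $a_k\sim\mathcal N(0,C_k)$ be independent. We call the design *admissible* if, for a constant $K$:

- **(A1)** $\tau(C_k)=1$, $\|C_k\|\le K$ and $C_k\preceq KC_l$ for all $k,l$;
- **(A2)** $\lim_{\delta\to0}\limsup_N\tau(\Pi_\delta)=0$, where $\Pi_\delta$ is the spectral projector of $C_1$ on $(0,\delta)$.

Both conditions hold if the normalized $C_k$ share a range and their nonzero eigenvalues stay in a compact subset of $(0,\infty)$. They also hold for the projector, Wishart and inverse-Wishart models of [1], after conditioning on $C$ and normalizing its trace. No limiting spectrum is required.

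For a standard normal $\zeta$ and $t\ge0$, define
$$\kappa(t)=\mathbb E\,\frac{1-\zeta^2}{1+t\zeta^2},\qquad g(\zeta,t)=\frac{t(\zeta^2-1)^2}{1+t\zeta^2},\qquad\gamma(t)=\mathbb E\,g(\zeta,t)=(1+t)\kappa(t).\tag{2}$$
The last equality holds because the two integrands differ by $\zeta^2-1$. For $t\in\mathbb R_+^T$, consider the system
$$\frac1{1+t_k}=\tau\big(C_k(1+\Gamma(t))^{-1}\big),\qquad\Gamma(t)=\frac1N\sum_{l=1}^T\gamma(t_l)C_l.\tag{3}$$
It has a largest solution $t^\star$ (Lemma B.1). With $\Gamma^\star=\Gamma(t^\star)$, set
$$\rho_\star=\tau\big(\Gamma^\star(1+\Gamma^\star)^{-1}\big)=\frac1N\sum_{k=1}^T\kappa(t^\star_k).\tag{4}$$

**Theorem II.1.** *Consider an admissible design.*

*(a) Let the weights $d_k$ be arbitrary real measurable functions of $(m_1,\dots,m_T)$, possibly depending on $N$ and on the covariances. For every $\varepsilon>0$, w.h.p. every unit eigenvector $y$ of $M$ with a nonzero eigenvalue satisfies*
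$$\langle x,y\rangle^2\le\rho_\star+\varepsilon.$$

*(b) Let $d_k=1-\hat m/m_k$, where $\hat m$ is a function of the measurements that tends to $1$ in probability, such as $1$ or $\bar m=\frac1T\sum_km_k$. Then the top eigenvector satisfies $\rho-\rho_\star\to0$ in probability.*

Part (a) assumes neither bounded weights nor a spectral gap. The kernel has to be excluded, since every vector is an eigenvector of $M=0$.

If all $C_k$ equal $C$, then (3) is scalar. When $\rho_\star>0$, it can be written with the $S$-transform of $C$:
$$q=\frac1{\rho_\star}\,\kappa\!\left(\frac{S_C(-\rho_\star)}{1-\rho_\star}-1\right).\tag{5}$$
Indeed, by definition $S_C(-\rho)=b(1-\rho)/\rho$ when $\rho=\tau(bC(1+bC)^{-1})$, and we take $b=\gamma(t^\star)/q$. For a Wishart matrix of parameter $p$, the limiting transform is $1/(1+pz)$. The main system of [1] is therefore replaced by one equation:
$$q=\frac1\rho\,\kappa\!\left(\frac1{(1-\rho)(1-p\rho)}-1\right),\qquad0<\rho<\min(1,1/p).\tag{6}$$

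### B. The best Gaussian design

In the variable $\mu=t/(1+t)$, the function $\kappa$ becomes
$$\bar\kappa(\mu)=1-\mathbb E\,\frac{\zeta^2}{1-\mu+\mu\zeta^2}.\tag{7}$$
It is strictly concave on $(0,1)$ and vanishes at both ends. Let $\mu_0$ be its maximizer, $\kappa_0=\bar\kappa(\mu_0)$ and $q_0=\kappa_0/\mu_0$. Numerically, $\mu_0\approx0.623$, $\kappa_0\approx0.3196$ and $q_0\approx0.513$. For $C_k=1$ and $q<2$, system (3) says that $\rho_{cc}(q)$ is the positive root of $q\mu=\bar\kappa(\mu)$.

**Theorem II.2.** *Every admissible design satisfies*
$$\rho_\star\le\rho_{\max}(q):=\begin{cases}\rho_{cc}(q),&q\le q_0,\\ \kappa_0/q,&q\ge q_0.\end{cases}\tag{8}$$
*Equality holds for $C_k=1$ if $q\le q_0$. If $q\ge q_0$, it holds asymptotically for a normalized projector of rank $\lfloor q_0T\rfloor$.*

Together with Theorem II.1, this identifies the joint optimum over covariances and weights. It is the curve that [1] reached by optimizing over projectors alone. Since the theorems apply to arbitrary sequences, the optimization may be done afresh for each $N$, under any fixed bound on the condition numbers on a common range.

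The optimizer is not unique. For $q>q_0$ and $\rho=\kappa_0/q$, equation (6) shows that the Wishart model with $p=(\mu_0-\rho)/(\rho(1-\rho))$ is also optimal.

### C. The equiangular case

Orthogonal sensing vectors give zero overlap [1]. Giving them a common component changes this completely.

**Theorem II.3.** *Let $T\le N$ and fix $\vartheta\in(0,1)$. Let the $a_k$ be unit vectors with $\langle a_k,a_l\rangle=\vartheta$ for $k\ne l$, and take $d_k=1-\bar m/m_k$. Then*
$$q\rho\ \longrightarrow\ \frac{2\vartheta\zeta^2}{1-\vartheta+2\vartheta\zeta^2}\qquad\text{in distribution.}$$
*Conversely, for any $T$ sensing vectors independent of $x$, every estimator has $\mathbb E\rho\le(T+1)/N$.*

The mean of the limit is about $0.344>\kappa_0$ at $\vartheta=1/3$, and it tends to $1$ as $\vartheta\to1$. If $T>N$, we may use only $N$ measurements. Hence, with a budget of $T$ measurements, the supremum of the limiting mean overlap of the spectral method over all non-adaptive designs is exactly $\min(1,1/q)$. For $q\ge1$ this is about $3.13$ times the Gaussian optimum.

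The common component acts as a reference wave, a classical idea in holography (see [13]). The theorem shows that the ordinary spectral method exploits it without modification. We make no claim about robustness to noise as $\vartheta\to1$.

### D. The phase transition

**Theorem II.4.** *For an admissible design, let*
$$q_c=2\,\lambda_{\max}\Big(\tfrac1T\big[\tau(C_kC_l)\big]_{k,l\le T}\Big).$$
*Then $q_c\ge2$ and $c\,(q_c-q)_+\le\rho_\star\le L\,(q_c-q)_+$.*

For a common covariance, $q_c=2\tau(C^2)$, as conjectured in [1]. By Theorem II.1, the weights $1-1/m_k$ achieve weak recovery below $q_c$, and no weights achieve it at or above $q_c$.

## III. Proof of Results

### A. Preliminaries

*Reduction to invertible covariances.* By (A1), the $C_k$ have a common range, of dimension $n\ge N/K$. Let $x'$ be the projection of $x$ on it, and replace $(N,x,a_k)$ by $(n,x'/\|x'\|,\sqrt{n/N}\,a_k)$. The new design is admissible and has the same $t^\star$. Since $\|x'\|^2=n/N+o_P(1)$, both $\rho_\star$ and the overlaps are asymptotically multiplied by $N/n$. The measurements change by a common factor tending to one.

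We may thus assume that the $C_k$ are invertible, provided that we allow the weights to depend on extra independent randomness, and that in (b) we show the top eigenvalue to be positive.

*Conditioning.* Put
$$\sigma_k^2=x^\top C_kx,\qquad\zeta_k=\langle a_k,x\rangle/\sigma_k,\qquad b_k=C_kx/\sigma_k.$$
The $\zeta_k$ are i.i.d. standard normal and independent of $x$. Given $x$, the $\zeta_k$ and the weights, the $a_k$ are independent with laws $\mathcal N(\zeta_kb_k,C_k-b_kb_k^\top)$. Their second moments are
$$\Sigma_k=C_k+(\zeta_k^2-1)b_kb_k^\top.\tag{9}$$

We use countably many instances of the convergences (T1)–(T4) of Lemma B.2, and $\hat m\to1$ in (b). Every subsequence has a further subsequence along which they all hold almost surely. So it suffices to fix a deterministic sequence of signals, variables $\zeta_k$ and weights for which they hold. In Sections III-B and III-C, probabilities and expectations involving $M$ are conditional on these data.

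By (T1), $b_k=C_kx+o(1)$ uniformly in $k$. More generally,
$$x^\top Xx=\tau(X)+o(1)\tag{10}$$
uniformly over products $X$ of boundedly many factors of two kinds:

- combinations $Z=c_0+\sum_kc_kC_k$ with $\sum_{k\ge0}|c_k|=O(1)$;
- inverses of such combinations, when these inverses have bounded norm.

For the inverses, write $Z^{-1}=(Z^*Z)^{-1}Z^*$ and approximate $1/z$ by polynomials.

Finally, let $\nu_N$ be the empirical spectral measure of $M$, and $\nu_{N,x}$ its spectral measure at the vector $x$. Define
$$\Theta_k(\Gamma)=\frac1{\tau(C_k(1+\Gamma)^{-1})}-1,\qquad\Phi(t)=\Theta(\Gamma(t)),$$
so that (3) reads $t=\Phi(t)$.

### B. Proof of Theorem II.1(a)

We must bound the atoms of $\nu_{N,x}$ away from $0$. For $\omega=\lambda+i\eta$ with $\eta>0$, set
$$X(\omega)=\int\frac{\eta^2\,d\nu_{N,x}(z)}{(z-\lambda)^2+\eta^2},\qquad h(\omega)=\mathbb E\int\frac{\eta^2\,d\nu_N(z)}{(z-\lambda)^2+\eta^2}.$$
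The weights have no fixed scale, so we will choose $\eta$ through the value of $h$.

**Step 1: concentration.** Fix $\varepsilon>0$ and suppose that $h(\omega)\ge\varepsilon$. Dividing the weights and $\omega$ by $\eta$, we may take $\eta=1$. Then $R=(M-\omega)^{-1}$ satisfies $0\preceq\operatorname{Im}R\preceq1$. For every $\delta_0>0$,
$$\operatorname{Im}\tfrac1T\mathbb E\operatorname{Tr}C_kR\ge q\delta_0\big(\varepsilon-\tau(\Pi_{\delta_0})\big)/K.$$
By (A2), Lemma B.3 applies, and we adopt its notation $F_k,Q,\bar R,r,\bar r,V$.

The lemma gives $\|Q\|\ge\varepsilon-o(1)$. Since the $F_k$ are bounded, this forces $\lambda$ to be bounded. Part (ii) of the lemma, with $B=xx^\top$ or $B=b_kb_k^\top$, shows that $x^\top r$ and $b_k^\top r$ have variance $o(1)$. Undoing the scaling, we have uniformly on $\{h\ge\varepsilon\}$
$$|\lambda|\le L_\varepsilon\eta,\qquad\operatorname{Var}X(\omega)=o(1).\tag{11}$$

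**Step 2: the mean.** Fix $\chi_0>0$. We claim that, for $\varepsilon$ small and then $N$ large,
$$h(\omega)=\varepsilon\quad\Longrightarrow\quad\mathbb EX(\omega)\le\rho_\star+\chi_0.\tag{12}$$
Again take $\eta=1$. Let
$$\chi=\mathbb EX(\omega)=\operatorname{Im}x^\top\bar r=\mathbb E\|r\|^2,$$
and assume $\chi\ge\chi_0$. In this step, constants may depend on $\chi_0$, and they depend on $\varepsilon$ only where indicated.

For a parameter $\delta\in(0,1)$ chosen below, define
$$\beta_k=b_k^\top\bar r,\qquad n_k=\mathbb E\,r^*C_kr,\qquad u_k=n_k-|\beta_k|^2,\qquad t_k=\frac{|\beta_k|^2}{u_k+\delta}.$$
Since $b_kb_k^\top\preceq C_k$, we have $|\beta_k|^2\le\bar r^*C_k\bar r\le n_k\le K$. Moreover $\chi\le\|\Pi_{\delta_0}x\|+\sqrt{n_1/\delta_0}$, so (A1), (A2) and (T1) give $n_k\ge c$.

*The signal.* Put $j_k=-F_k(\zeta_k^2-1)\beta_k$ and $Y=Q\cdot\frac1T\sum_kj_kC_k$. From $\bar r=\bar Rx+o(1)$ and (9), we get
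$$\bar r=(Q+Y)x+o(1).$$
Here $\|Q\|_\tau^2\le\operatorname{Im}\tau(Q)=\varepsilon+o(1)$, and $\|Q+Y\|_\tau\le1+o(1)$ by (10). Using (10) again, for $B\in\{1,C_1,\dots,C_T\}$,
$$x^\top B\bar r=\tau(BY)+O(\sqrt\varepsilon),\qquad\bar r^*B\bar r=\tau(BYY^*)+O(\sqrt\varepsilon).\tag{13}$$
In particular $Y\ne0$, so the matrix $\hat\Gamma=\frac1N\sum_kg(\zeta_k,t_k)C_k$ is positive definite.

*The noise.* Let $\pi_k=\delta+u_k+\zeta_k^2|\beta_k|^2$. By Step 1, $\mathbb E\,r^*\Sigma_kr=\pi_k-\delta+o(1+\zeta_k^2)$. Each matrix
$$\begin{pmatrix}q|F_k|^2\pi_k&j_k\\ \bar j_k&g(\zeta_k,t_k)/q\end{pmatrix}$$
has nonnegative diagonal and zero determinant, so it is positive semidefinite. Tensor it with $C_k$, average over $k$, and take a Schur complement. This gives
$$Y\hat\Gamma^{-1}Y^*\preceq QVQ^*+L_\varepsilon\delta+o(1).$$
By Lemma B.3(ii),
$$\mathbb E\,r^*Br-\bar r^*B\bar r\ge\tau(BY\hat\Gamma^{-1}Y^*)-L_\varepsilon\delta-o(1).\tag{14}$$

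*The $t_k$ are bounded.* Let $u=\min_lu_l$, attained at the index $k$. If $u\ge n_k/2$, then $u\ge c$. Otherwise $|\beta_k|^2\ge c$, and (13) gives $\tau(C_kYY^*)\ge c$. All the $t_l$ are at most $K/(u+\delta)$. By (T2) and the bound $\gamma(t)\le L\sqrt t$ of Lemma B.1, it follows that $\|\hat\Gamma\|\le L/\sqrt{u+\delta}$. Then (14) with $B=C_k$ yields
$$u\ge c\sqrt{u+\delta}-L_\varepsilon\delta-o(1).$$
Choose $\delta=\delta(\varepsilon)$ with $L_\varepsilon\delta\le\min(\varepsilon,c\sqrt\delta/4)$. We obtain $u\ge c^2/4$. In both cases $t_k\le L$ for all $k$, with $L$ independent of $\varepsilon$.

*Comparison with (3).* Let $H=\hat\Gamma(1+\hat\Gamma)^{-1}$, so that $H^{-1}=1+\hat\Gamma^{-1}$. By Cauchy–Schwarz,
$$|\tau(BY)|^2\le\tau(BH)\,\tau(BYH^{-1}Y^*).$$
Combining this with (13) and (14),
$$|x^\top B\bar r|^2\le\tau(BH)\,\mathbb E\,r^*Br+O(\sqrt\varepsilon).$$
The choice $B=1$ gives $\chi\le\tau(H)+O(\sqrt\varepsilon)$. The choice $B=C_k$ gives $t_k/(1+t_k)\le\tau(C_kH)+O(\sqrt\varepsilon)$. Thus $t\le t'+L\sqrt\varepsilon$, where $t'=\Theta(\hat\Gamma)$.

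Since $0\le\partial_tg\le(\zeta^2-1)^2$, property (T3) now gives
$$\hat\Gamma\preceq\tilde\Gamma:=\frac1N\sum_kg(\zeta_k,t_k'+L\sqrt\varepsilon)C_k,\qquad\|\tilde\Gamma-\Gamma(t')\|_\tau=O(\sqrt\varepsilon).$$
Applying $\Theta$, we get $t'\le\Phi(t')+O(\sqrt\varepsilon)$. By Lemma B.1(iv), $t'\le t^\star+O(\varepsilon^{1/6})$. Hence $\tau(H)\le\rho_\star+O(\varepsilon^{1/6})$, which proves (12).

**Step 3: all eigenvalues at once.** Fix $\varepsilon<\min(1,\chi_0)$ for which (12) holds. Let $\lambda\ne0$. By (11), $h(\lambda+i\eta)<\varepsilon$ for small $\eta$, while $h\to1$ as $\eta\to\infty$. So we can choose $\eta(\lambda)$ with $h(\lambda+i\eta(\lambda))=\varepsilon$.

Let $\eta_0=\inf\{\eta>0:h(i\eta)\ge\varepsilon/2\}$ and $D^2=2L_\varepsilon^2+1$. For $|a|\le L_\varepsilon$ and real $z$,
$$\frac{D^2}{z^2+D^2}\ge\frac1{2((z-a)^2+1)}.$$
Therefore $h(iD\eta(\lambda))\ge\varepsilon/2$, and
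$$\eta(\lambda)\ge\max(|\lambda|,\eta_0)/D.\tag{15}$$

The function $\eta\mapsto X(i\eta)$ is continuous and nondecreasing, with values in $[0,1]$. Applying (11), with $\varepsilon/2$, at finitely many quantiles of its mean gives
$$\sup_{\eta>\eta_0}|X(i\eta)-\mathbb EX(i\eta)|\to0\quad\text{in probability}.$$
An atom of mass at least $\varepsilon$ at $\lambda$ makes $X(i\eta)$ increase by at least $3\varepsilon/10$ between $\eta=|\lambda|$ and $\eta=2|\lambda|$. If $|\lambda|>\eta_0$, then w.h.p. the mean must increase there by at least $\varepsilon/5$. This confines $|\lambda|$ to $O(1/\varepsilon)$ deterministic dyadic intervals.

By (15), these regions and the region $0<|\lambda|\le\eta_0$ are covered by $O_\varepsilon(1)$ deterministic intervals $|\lambda-\lambda_j|\le\varepsilon\eta(\lambda_j)$, with $\lambda_j\ne0$. An atom in the $j$-th interval has mass at most $(1+\varepsilon^2)X(\lambda_j+i\eta(\lambda_j))$. By (11) and (12), this is at most $(1+\varepsilon^2)(\rho_\star+\chi_0)+o_P(1)$. Since $\chi_0$ is arbitrary, the proof is complete. ∎

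### C. Proof of Theorem II.1(b)

Pass to a subsequence along which $q$ and $\rho_\star$ converge.

Suppose first that $\rho_\star\to0$. Theorem II.4, whose proof is independent of this one, gives $\lim q\ge2$. The $a_k$ are then linearly independent and some weight is positive. So $M$ has a positive eigenvalue, and part (a) concludes.

Assume now that $\lim\rho_\star>0$. By Lemma B.1, $c\le t_k^\star\le L$ for all $k$. The weights are $d_k=1-(1+o(1))/\zeta_k^2$, uniformly in $k$. Let $\nu$ and $\nu_x$ be vague limits of $\mathbb E\nu_N$ and $\mathbb E\nu_{N,x}$ along a further subsequence.

**Step 1: an identity between $\nu_x$ and $\nu$.** For large $L$, fewer than $N/4$ weights lie below $-L$. The other terms of (1) sum to a matrix whose norm is bounded w.h.p. Hence $h(\omega)$ is bounded below for each fixed $\omega$, and Lemma B.3(i) applies after rescaling. The $s_k$ stay in a compact subset of the upper half-plane, so uniformly in $k$,
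$$F_k=\frac{\zeta_k^2-1}{1+(\zeta_k^2-1)(1+s_k)}+o(1).$$

Let $v=(1+qQ)x$. By (10), $b_k^\top v=1+s_k+o(1)$. Therefore
$$\begin{aligned}\bar R^{-1}v&=(q-\omega)x+\frac1T\sum_kF_k\big[1+(\zeta_k^2-1)(1+s_k)\big]C_kx+o(1)\\&=(q-\omega)x+\frac1T\sum_k(\zeta_k^2-1)C_kx+o(1).\end{aligned}$$
The last sum is $o(1)$ by (T4). Multiply by $x^\top\bar R$ and pass to the limit:
$$(q-\omega)\int\frac{d\nu_x(z)}{z-\omega}=1+q\int\frac{d\nu(z)}{z-\omega}.$$
Letting $\omega\to i\infty$ shows that $\nu_x$ has mass one. Stieltjes inversion then gives $(q-z)\,d\nu_x=q\,d\nu$. Both measures are nonnegative, so neither charges $(q,\infty)$, and
$$\nu_x(\{q\})=1-\int_{z<q}\frac{q\,d\nu(z)}{q-z}.\tag{16}$$

**Step 2: a spectral gap.** Fix a rational $\theta<1$ close to $1$, and set $\alpha_k=1/(1+\theta t_k^\star)$. Replacing $d_k$ by $d_k'=\max(d_k,-L)$ can only increase $M$. Uniformly in $k$,
$$F_k':=\frac{d_k'}{1-\alpha_kd_k'}=(1+\theta t_k^\star)\frac{\zeta_k^2-1}{1+\theta t_k^\star\zeta_k^2}+O(1/L)+o(1).$$
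Define
$$w(t)=\frac{(1+t)\gamma(t)}t,\qquad W_\theta=\frac1N\sum_kw(\theta t_k^\star)\,C_kxx^\top C_k.$$
By (2), (9) and (T4), in operator norm,
$$\frac1T\sum_kF_k'\Sigma_k=-q\Gamma(\theta t^\star)+qW_\theta+O(1/L)+o(1).\tag{17}$$

Let $P$ be the compression of $q(1-\varepsilon+\Gamma(\theta t^\star)-W_\theta)$ to the hyperplane $E=(C_1x)^\perp$. By Lemma B.4, $P\succeq qK^{-2}/2$ when $1-\theta$ and $\varepsilon$ are small. Since $W_\theta$ has bounded trace and $E$ has codimension one,
$$\tfrac1T\operatorname{Tr}BP^{-1}=\tau\big(B(1-\varepsilon+\Gamma(\theta t^\star))^{-1}\big)+o(1)$$
for bounded $B$. Lemma B.1(iii) gives $\Phi(\theta t^\star)\ge\theta t^\star+c_\theta$. So, for $\varepsilon$ small enough depending on $\theta$,
$$\tfrac1T\operatorname{Tr}C_kP^{-1}\le\frac1{(1-\varepsilon)(1+\Phi_k(\theta t^\star))}+o(1)\le\alpha_k.$$

Add an independent standard Gaussian vector $a_0\in E$, with parameters
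$$\alpha_0=\tau\big((1-\varepsilon+\Gamma(\theta t^\star))^{-1}\big)+\varepsilon,\qquad d_0'=\frac1{\alpha_0+\varepsilon}.$$
It contributes $O(1/T)$ to (17). Apply Lemma B.5 to the projections of $a_0,\dots,a_T$ on $E$, with $L$ large. Writing $M_E$ for the compression of $M$, we get w.h.p.
$$M_E+\tfrac1Td_0'\,a_0a_0^\top\preceq q(1-\varepsilon/2).\tag{18}$$
In particular, at most one eigenvalue of $M$ exceeds $q(1-\varepsilon/2)$.

**Step 3: the mass of the outlier.** Inequality (18) also gives $\frac1Ta_0^\top(q-M_E)^{-1}a_0\le\alpha_0+\varepsilon$. This inverse is independent of $a_0$ and has bounded norm w.h.p., so
$$\tfrac1T\operatorname{Tr}(q-M_E)^{-1}\le\alpha_0+\varepsilon+o_P(1).$$
By interlacing, the integral in (16) is at most $\limsup\alpha_0+\varepsilon$. Let $\varepsilon\to0$ and then $\theta\to1$. This bound tends to $1-\lim\rho_\star$, so $\nu_x(\{q\})\ge\lim\rho_\star$.

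Fix one pair $(\theta,\varepsilon)$ for which (18) holds, and let $I=(q(1-\varepsilon/2),\infty)$. We have just shown that $\liminf\mathbb E\nu_{N,x}(I)\ge\lim\rho_\star$. On the other hand, $I$ contains at most one eigenvalue w.h.p., so part (a) gives $\nu_{N,x}(I)\le\rho_\star+o_P(1)$. These two bounds force $\nu_{N,x}(I)\to\lim\rho_\star>0$ in probability. Thus w.h.p. the top eigenvalue lies in $I$ and $\rho=\nu_{N,x}(I)$. ∎

### D. Proof of Theorem II.2

We may assume $t^\star\ne0$, so that all its coordinates are positive. Put $G=(1+\Gamma^\star)^{-1}$ and $\mu_k=t_k^\star/(1+t_k^\star)=1-\tau(C_kG)$. Since $\tau(C_kG)^2\le\tau(C_kG^2)$,
$$\begin{aligned}\frac1N\sum_k\bar\kappa(\mu_k)\mu_k&=\frac1N\sum_k\gamma(t_k^\star)\big[\tau(C_kG)-\tau(C_kG)^2\big]\\&\ge\tau\big(\Gamma^\star(G-G^2)\big)=\tau\big((1-G)^2\big)\ge\rho_\star^2.\end{aligned}$$

By (4), the numbers $\bar\kappa(\mu_k)/(N\rho_\star)$ form a probability vector. Let $\bar\mu$ be the mean of the $\mu_k$ under it. The inequality above says that $\bar\mu\ge\rho_\star$. The mean of $1/\bar\kappa(\mu_k)$ under the same vector is $1/(q\rho_\star)$. As $1/\bar\kappa$ is convex, Jensen's inequality gives $q\rho_\star\le\bar\kappa(\bar\mu)$. Hence
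$$\rho_\star\le\min\{\bar\mu,\ \bar\kappa(\bar\mu)/q\}.$$

The right side never exceeds $\kappa_0/q$. If $q\le q_0$, its two terms cross at $\rho_{cc}(q)\ge\mu_0$, and $\bar\kappa$ decreases beyond that point. So it is at most $\rho_{cc}(q)$, which proves (8).

For a normalized projector of rank $n$, equations (3) and (4) become $\bar\kappa(\mu)/\mu=n/T$ and $\rho_\star=\bar\kappa(\mu)/q$. The ratio $\bar\kappa(\mu)/\mu$ is strictly decreasing, so $n/T\to q_0$ gives $\mu\to\mu_0$. ∎

### E. Proof of Theorem II.3

The weights do not depend on $\|x\|$. We may therefore take $x$ standard Gaussian and divide the overlap by $\|x\|^2=N(1+o_P(1))$. The variables $z_k=\langle a_k,x\rangle$ can be represented as
$$z_k=\sqrt\vartheta\,\zeta+\sqrt{1-\vartheta}\,\xi_k,$$
with $\zeta,\xi_1,\dots,\xi_T$ independent standard normals.

Put $u_k=m_k/\bar m$ and $v_k(t)=(u_k-1)/(1+tu_k)$. Since $\sum_k(u_k-1)=0$,
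$$\sum_kv_k(t)=\frac{-t}{1+t}\sum_k\frac{(u_k-1)^2}{1+tu_k}.$$
As $t$ decreases from $0$ to $-1/\max_ku_k$, this sum runs from $0$ to $\infty$, and it is at least $|t|\sum_k(u_k-1)^2$. So it equals $(1-\vartheta)/\vartheta$ at some $t=O_P(1/T)$ in that interval.

For this $t$, let $y=\sum_kv_ka_k$. Then
$$\langle a_k,y\rangle=(1-\vartheta)(v_k+1),\qquad d_k(v_k+1)=(1+t)v_k.$$
Hence $y$ is an eigenvector of $TM$, with the positive eigenvalue $(1-\vartheta)(1+t)$.

This eigenvalue is the largest. Indeed, let $\mathcal G$ be the Gram matrix of the $a_k$ and $D=\operatorname{diag}(d_k)$. The nonzero eigenvalues of $TM$ are those of $\mathcal G^{1/2}D\mathcal G^{1/2}$. On vectors with zero sum, its quadratic form is that of $(1-\vartheta)D$. Its second eigenvalue is therefore at most
$$(1-\vartheta)\big(1-1/\max_ku_k\big)<(1-\vartheta)(1+t).$$

Since $\max_ku_k=O_P(\log T)$, we have $\bar m\,v_k=(m_k-\bar m)(1+o_P(1))$ uniformly in $k$. Given $\zeta$, the law of large numbers yields
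$$\frac{\bar m}T\langle x,y\rangle\to2\sqrt\vartheta(1-\vartheta)\zeta,\qquad\frac{\bar m^2}T\|y\|^2\to(1-\vartheta)^2\big(4\vartheta\zeta^2+2(1-\vartheta)\big).$$
The square of the first limit, divided by the second, is the stated limit of $q\rho$.

For the converse, return to unit $x$ and reveal its projection $x'$ on the span of the $a_k$. Let $n\le T$ be the dimension of that span; we may assume $n<N$. The conditional mean of $xx^\top$ has largest eigenvalue at most $\|x'\|^2+(1-\|x'\|^2)/(N-n)$. The expectation of this bound is $(n+1)/N$. ∎

### F. Proof of Theorem II.4

Let $S=\frac1T[\tau(C_kC_l)]$ and $\bar C=\frac1T\sum_kC_k$. Testing $S$ on the constant vector gives $\lambda_{\max}(S)\ge\tau(\bar C^2)\ge1$. By (A1), $S$ has positive entries and bounded row sums. Its Perron vector $p$, normalized by $\max_kp_k=1$, satisfies $p_k\ge1/K$.

On bounded intervals, $\gamma(t)\le2t(1-ct)$. Suppose that $t^\star\ne0$. Lemma B.1(i) gives
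$$t^\star\le\frac2q\big(1-c\min_kt_k^\star\big)St^\star.$$
Pairing with $p$ yields $q\le q_c(1-c\min_kt_k^\star)$. The coordinates of $t^\star$ are comparable, so $t_k^\star\le L(q_c-q)$ for all $k$.

Conversely, suppose that $q<q_c$. We have $\Phi(ap)=(q_c/q)\,ap+O(a^2)$, which is at least $ap$ for $a=c(q_c-q)$. Lemma B.1(ii) gives $t^\star\ge ap$.

Since $ct\le\kappa(t)\le2t$ on bounded intervals, (4) concludes the proof. ∎

## Appendix A: Reminder on Concentration and Free Probability

"With overwhelming probability" (w.o.p.) means with probability $1-O(N^{-j})$ for every $j$. We use the following standard facts [14], [18].

- Let $a$ be Gaussian, with bounded covariance $C$ and mean of norm $O(\log N)$. Let $B$ and $v$ have bounded norms and be independent of $a$. Then w.o.p. $a^\top v=O(\log N)$ and $a^\top Ba=\operatorname{Tr}CB+O(N^{2/3})$ (Hanson–Wright).
- A matrix with $O(N)$ independent centered Gaussian rows in $\mathbb R^N$, of bounded covariances, has norm $O(\sqrt N)$ w.o.p.
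- A symmetric rank-one perturbation of a symmetric matrix $M$ changes $\operatorname{Tr}B(M-\omega)^{-1}$ by at most $\|B\|/\operatorname{Im}\omega$.

Let $\ell_i$ be the creation operators on the full Fock space. They satisfy $\ell_i^*\ell_j=\delta_{ij}$, and the operators $\ell_i+\ell_i^*$ form a free semicircular family.

**Theorem A.1** (Bandeira, Boedihardjo and van Handel [16, Theorem 2.1]). *Let $X=X_0+\sum_i\xi_iX_i$, with self-adjoint $n\times n$ coefficients and i.i.d. standard normal $\xi_i$. Put*
$$X_{\rm free}=X_0\otimes1+\sum_iX_i\otimes(\ell_i+\ell_i^*),\qquad\sigma^2=\Big\|\sum_{i\ge1}X_i^2\Big\|,$$
*and let $v^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-e^{-s^2}$, every eigenvalue of $X$ lies within $L\big(\sqrt{v\sigma}\,(\log n)^{3/4}+vs\big)$ of the spectrum of $X_{\rm free}$, where $L$ is universal.*

## Appendix B: Some Useful Lemmas

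**Lemma B.1.** *Assume (A1). The function $\gamma$ is increasing and $\gamma(t)\le L\sqrt t$. Moreover:*

*(i) On $\Gamma\succeq0$, each $\Theta_k$ is nondecreasing, and is Lipschitz for $\|\cdot\|_\tau$ on norm-bounded sets. Also $\Theta_k(\Gamma)\le\tau(C_k\Gamma)$ and $\Theta_k\le K^2\Theta_l$.*

*(ii) The map $\Phi$ has a largest fixed point $t^\star$, and $t^\star\le L$. If $t\le\Phi(t)$, then $t\le t^\star$.*

*(iii) If $a\le t_k\le L$ for all $k$ and $\theta\in[0,1]$, then $\Phi(\theta t)\ge\theta\big(1+ca(1-\theta)\big)\Phi(t)$, with $c=c(L)$.*

*(iv) If $0\le t\le\Phi(t)+\delta$ with $\delta\le1$, then $t\le t^\star+L\delta^{1/3}$.*

*Proof.* Monotonicity of $\gamma$ follows from that of $g$. The product of $(\zeta^2-1)^2$ with the normal density is bounded, so $\gamma(t)\le L\int d\zeta/(\zeta^2+1/t)=L\pi\sqrt t$.

(i) Monotonicity and the Lipschitz bound follow from the same properties of $(1+\Gamma)^{-1}$. The first inequality is Jensen's. For the second, write $\Theta_k=\tau(C_kH)/\tau(C_k(1-H))$ with $H=\Gamma(1+\Gamma)^{-1}$, and use (A1).

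(ii) We have $\Phi_k(t)\le L\sqrt{\max_lt_l}$. So every $t$ with $t\le\Phi(t)+1$ lies below a fixed constant vector $\bar t$ that satisfies $\Phi(\bar t)\le\bar t$. The iterates $\Phi^j(\bar t)$ decrease to a fixed point, which dominates every $t\le\Phi(t)$.

(iii) The function $\gamma(t)/t$ is at most $2$, and its derivative is at most $-c$ on $[0,L]$. Hence $\Gamma(\theta t)\succeq\theta'\Gamma(t)$ with $\theta'=\theta(1+ca(1-\theta))$, and $\theta'\le1$ if $c$ is small. The function $s\mapsto1+\Theta_k(s\Gamma)$ is a weighted harmonic mean of positive affine functions. It is therefore concave, and it equals $1$ at $s=0$. Thus $\Theta_k(\theta'\Gamma)\ge\theta'\Theta_k(\Gamma)$.

(iv) Since $t$ is bounded, we may assume that $\delta$ is small. Replace $t$ by the larger vector $\Phi(t)+\delta$. It satisfies the same hypothesis, and its coordinates are within a factor $K^2$ of each other. If $\min_kt_k<\delta^{1/3}$, we are done. Otherwise $\Phi(t)\ge(1-\delta^{2/3})t$. Apply (iii) with $a=\delta^{1/3}$ and $1-\theta=2\delta^{1/3}/c$:
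$$\Phi(\theta t)\ge\theta(1+2\delta^{2/3})(1-\delta^{2/3})\,t\ge\theta t.$$
By (ii), $\theta t\le t^\star$. ∎

**Lemma B.2.** *The following convergences hold in probability.*

**(T1)** *For each $j$, $x^\top Xx-\tau(X)\to0$ uniformly over the products $X=C_{k_1}\cdots C_{k_j}$. The same holds for each $X=\Pi_\delta$.*

**(T2)** *$\max_k|\zeta_k|/\log N\to0$, and the empirical law of the $\zeta_k$ converges to $\mathcal N(0,1)$ with all its moments.*

**(T3)** *For each $L$, uniformly over $\Gamma=\sum_lc_lC_l$ with $c_l\ge0$ and $\sum_lc_l\le L$,*
$$\Big\|\frac1N\sum_k\big[g(\zeta_k,\Theta_k(\Gamma))-\gamma(\Theta_k(\Gamma))\big]C_k\Big\|_\tau\to0.$$

**(T4)** *Let $\phi_k$ be deterministic, uniformly bounded functions. Each of the averages*
$$\frac1T\sum_k\phi_k(\zeta_k)C_k,\qquad\frac1T\sum_k(\zeta_k^2-1)\phi_k(\zeta_k)b_kb_k^\top,\qquad\frac1T\sum_k(\zeta_k^2-1)C_kx$$
*differs from its mean given $x$ by a term whose norm tends to zero.*

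*Proof.* (T1) follows from concentration on the sphere and a union bound over $T^j$ products. (T2) is standard. In (T4), use the matrix Hoeffding inequality for the first average, and second moments in Frobenius or Euclidean norm for the other two.

For (T3) we use Maurey's sampling argument [18]. Each $\Gamma$ is the mean of a random element of $\{0,LC_1,\dots,LC_T\}$. So it lies within $LK/\sqrt j$, in $\|\cdot\|_\tau$, of an average of $j$ such elements. There are at most $(T+1)^j$ of these averages.

At each of them, the expression in (T3) is a normalized sum of independent centered vectors in a Hilbert space. By the Marcinkiewicz–Zygmund inequality, its moment of order $2p$ is $O(N^{-p})$. Taking $p>j$ permits a union bound. Finally, the expression is w.h.p. Lipschitz in $\Gamma$ with a bounded constant, by Lemma B.1(i) and $|\partial_tg|\le(\zeta^2-1)^2$. Let $j\to\infty$. ∎

The next lemma uses the classical leave-one-out method [14]; see [15] for heterogeneous covariances. We need a version that is uniform over signed, unbounded weights.

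**Lemma B.3.** *Work conditionally, as in Section III-A. Let $\operatorname{Im}\omega=1$, $R=(M-\omega)^{-1}$ and $s_k=\frac1T\mathbb E\operatorname{Tr}C_kR$. Suppose that $\operatorname{Im}s_k\ge1/L$ for all $k$. Define $r=Rx$, $\bar r=\mathbb Er$ and*
$$F_k=\frac{d_k}{1+d_ks_k},\qquad Q=\Big(\frac1T\sum_kF_kC_k-\omega\Big)^{-1},\qquad\bar R=\Big(\frac1T\sum_kF_k\Sigma_k-\omega\Big)^{-1}.$$
*Then $|F_k|\le L$, $\|Q\|\le1$, $\|\bar R\|\le1$ and $QQ^*\preceq\operatorname{Im}Q$. Uniformly in the weights, in $\omega$, and in deterministic $B$ of bounded norm:*

*(i) $\|\mathbb ER-\bar R\|=o(1)$ and $\mathbb E\tau(BR)=\tau(BQ)+o(1)$;*

*(ii) $\mathbb E\,r^*Br=\bar r^*B\bar r+\tau(BQVQ^*)+o(1)$, where $V=\frac qT\sum_k|F_k|^2\,\mathbb E[r^*\Sigma_kr]\,C_k$.*

*Proof.* The initial bounds follow from $|F_k|\le1/\operatorname{Im}s_k$ and $\operatorname{Im}F_k\le0$. By (9) and (T2), $\bar R-Q$ has bounded trace norm.

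Let $R_k$ be the resolvent with the $k$-th term removed. The rank-one bound and McDiarmid's inequality give $\tau(BR)=\mathbb E\tau(BR)+O(N^{-1/3})$ w.o.p. With Hanson–Wright, we get w.o.p.
$$\hat s_k:=\tfrac1Ta_k^\top R_ka_k=s_k+O(N^{-1/3}),\qquad\hat F_k:=\frac{d_k}{1+d_k\hat s_k}=F_k+O(N^{-1/3}).$$

For a deterministic unit vector $v$, let $p_k=a_k^\top R_kv$, which is $O(\log N)$ w.o.p. The Sherman–Morrison formula gives
$$d_ka_k^\top Rv=\hat F_kp_k,\qquad Rv=R_kv-\tfrac1T\hat F_kp_kR_ka_k.\tag{19}$$
Insert these in the identity $R-\bar R=\bar R\big(\frac1T\sum_kF_k\Sigma_k-M\big)R$. The matrix with rows $a_k^\top$ has norm $O(\sqrt N)$, so w.o.p.
$$Rv=\bar Rv-\frac1T\sum_kF_k\bar R\,(a_ka_k^\top-\Sigma_k)R_kv+O(N^{-1/4}).\tag{20}$$
The explicit terms of (20) have moments bounded by powers of $N$, whatever the weights. So the exceptional event is negligible in expectation. The sum has mean zero, which proves (i) with rate $N^{-1/4}$.

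For (ii), take $v=x$ and multiply (20) on the left by $r^*B$. In the $k$-th term, expand $r$ using (19). The part containing $(R_kx)^*$ has mean zero. Up to $o(1)$, the remaining parts sum w.o.p. to
$$\frac1T\sum_k|F_k|^2|p_k|^2\cdot\frac1Ta_k^\top R_k^*B\bar Ra_k.$$
By concentration and (i), the last factor equals $q\,\tau(BQC_kQ^*)+O(N^{-1/4})$ w.o.p. Finally, (19) gives $\mathbb E|p_k|^2=\mathbb E\,r^*\Sigma_kr+o(1)$. Taking expectations as before proves (ii). ∎

**Lemma B.4.** *Assume (T1), invertible covariances and $t^\star\ne0$. As quadratic forms on $(C_1x)^\perp$,*
$$W_1=\frac1N\sum_kw(t_k^\star)\,C_kxx^\top C_k\ \preceq\ \big(1-K^{-2}+o(1)\big)(1+\Gamma^\star).$$

*Proof.* Write $\Gamma=\Gamma^\star$ and $H=\Gamma(1+\Gamma)^{-1}$. By (3), $w_k:=w(t_k^\star)=\gamma(t_k^\star)/\tau(C_kH)$. We first show that every real matrix $X$ with $\tau(C_1X)=0$ satisfies
$$\frac1N\sum_kw_k\,\tau(C_kX)^2\le(1-K^{-2})\,\tau\big(X^\top(1+\Gamma)X\big).\tag{21}$$

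Work in an eigenbasis of $\Gamma$. Let $Z$ minimize
$$\tau(\Gamma ZH^{-1}Z^\top)=\frac1N\sum_{i,j}Z_{ij}^2\,\Gamma_i/H_j$$
subject to $Z+Z^\top=X+X^\top$. A pair $i<j$ contributes
$$\frac{(X_{ij}+X_{ji})^2}{H_j/\Gamma_i+H_i/\Gamma_j}\le\frac{(X_{ij}+X_{ji})^2}{H_i/\Gamma_i+H_j/\Gamma_j}\le(1+\Gamma_i)X_{ij}^2+(1+\Gamma_j)X_{ji}^2.$$
The first inequality uses $(H_j-H_i)(1/\Gamma_i-1/\Gamma_j)\ge0$, and the second is Cauchy–Schwarz. The diagonal terms agree, so
$$\tau(\Gamma ZH^{-1}Z^\top)\le\tau\big(X^\top(1+\Gamma)X\big).$$

Consider the inner products $\langle Z,Z'\rangle_k=\tau(C_kZH^{-1}Z'^\top)$. By (A1), their squared norms are within a factor $K$ of each other. We have $\langle Z,H\rangle_k=\tau(C_kX)$ and $\|H\|_k^2=\tau(C_kH)$. In particular $\langle Z,H\rangle_1=0$, and therefore
$$\|Z\|_k^2-\frac{\tau(C_kX)^2}{\tau(C_kH)}=\min_s\|Z-sH\|_k^2\ge K^{-1}\|Z\|_1^2\ge K^{-2}\|Z\|_k^2.$$
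Multiplying by $\gamma(t_k^\star)/N$ and summing over $k$ proves (21).

The best constant in (21) is the top eigenvalue of the $T\times T$ matrix with entries
$$\frac1N\sqrt{w_kw_l}\,\Big(G_{kl}-\frac{G_{k1}G_{1l}}{G_{11}}\Big),\qquad G_{kl}=\tau\big(C_k(1+\Gamma)^{-1}C_l\big).$$
The best constant in the lemma is given by the same formula with $G_{kl}=x^\top C_k(1+\Gamma)^{-1}C_lx$. The $w_k$ are bounded and $G_{11}\ge c$. By (10), the entries of the two matrices differ by $o(1/N)$ uniformly, so their top eigenvalues differ by $o(1)$. ∎

The Fock space computation in the last lemma is in the spirit of Lehner's norm formula [17].

**Lemma B.5.** *Let $a_0,\dots,a_T$ be independent Gaussian vectors in dimension $O(T)$, with bounded covariances $\tilde C_k$ and $\sum_k\|\mathbb Ea_k\|^2=O(T)$. Let the weights $d_k$ and the matrix $P\succ0$ be deterministic and bounded. Suppose that numbers $\alpha_k>0$ satisfy*
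$$\tfrac1T\operatorname{Tr}\tilde C_kP^{-1}\le\alpha_k,\qquad1-\alpha_kd_k\ge c.$$
*Then for every $\varepsilon>0$, w.h.p.*
$$\frac1T\sum_kd_ka_ka_k^\top\preceq B+\varepsilon,\qquad B:=P+\frac1T\sum_k\frac{d_k}{1-\alpha_kd_k}\,\mathbb E\,a_ka_k^\top.$$

*Proof.* Let $A=A_0+\sum_i\xi_iA_i$ be the matrix with rows $a_k^\top/\sqrt T$, where each $A_i$ with $i\ge1$ has a single nonzero row. Its free counterpart is
$$\mathsf A=A_0+U_++U_-,\qquad U_+=\sum_iA_i\otimes\ell_i,\qquad U_-=\sum_iA_i\otimes\ell_i^*.$$
These operators have bounded norms. Put $D=\operatorname{diag}(d_k)$, $S=\operatorname{diag}(\alpha_k)$ and $F=D(1-SD)^{-1}$.

From $\ell_i^*\ell_j=\delta_{ij}$ we obtain, for any matrix $Z$,
$$U_+^*ZU_+=\frac1T\sum_kZ_{kk}\tilde C_k,\qquad U_-P^{-1}U_-^*=\operatorname{diag}\big(\tfrac1T\operatorname{Tr}\tilde C_kP^{-1}\big)\preceq S.$$
The first identity, with $Z=FA_0A_0^\top F$, gives $\|A_0^\top FU_+\|^2=O(1/T)$. The second gives $U_-^*S^{-1}U_-\preceq P$.

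If $\alpha>0$ and $\alpha d<1$, completing the square shows that
$$d\,\|u+v\|^2\le\frac d{1-\alpha d}\|u\|^2+\frac1\alpha\|v\|^2$$
in any Hilbert space. Applying this row by row,
$$\mathsf A^*D\mathsf A\preceq(A_0+U_+)^*F(A_0+U_+)+U_-^*S^{-1}U_-\preceq B+o(1).\tag{22}$$

To pass from $\mathsf A$ to $A$, let $\Delta$ be the diagonal matrix of the signs of the $d_k$, with sign $+1$ at zero. Consider
$$X(z)=\begin{pmatrix}z+B&A^\top|D|^{1/2}\\|D|^{1/2}A&\Delta\end{pmatrix}.$$
Its Schur complement is $z+B-A^\top DA$. By (22), the inverse of $X_{\rm free}(z)$ is uniformly bounded for $z\in[\varepsilon,L]$.

Here $\sigma=O(1)$ and $v=O(T^{-1/2})$. Apply Theorem A.1 on a fine finite grid of values of $z$, and use that $X(z)$ is $1$-Lipschitz in $z$. W.h.p., $X(z)$ is then invertible on all of $[\varepsilon,L]$, so $A^\top DA-B$ has no eigenvalue there. For $L$ large, its norm is below $L$ w.h.p., which concludes the proof. ∎
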